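# Anytime-Valid Linear Models Without Gaussianity: The Optimal Width over Fixed Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian linear model, a regression coefficient has a confidence sequence that is exact for every fixed design. Its closed-form approximation has width of order $\sqrt{\log I/I}$, where $I$ is the information about the coefficient. We determine how far this can be improved when the errors are only assumed to be i.i.d. and centered, with a known bound $\sigma^r$ on the $r$th absolute moment, $r\ge2$. Width here means the largest possible length of the interval. For $p$ nuisance covariates and level $\alpha\le1/10$, the smallest width attainable on every fixed design as $I\to\infty$ is

$$\frac{\sigma}{\sqrt I}\left(\frac{(p+1)^2}{\alpha}\,\frac{\log I}{\log\log I}\right)^{1/r},$$

up to universal constants. Under a variance bound, the logarithmic rate can therefore be improved by a factor of order $\sqrt{\log\log I}$, and by no more. No finite moment gives the iterated-logarithm rate on all designs. We also characterize the widths attainable simultaneously for all $p$ under a variance bound. No multiple of the Gaussian closed form is among them.

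**Keywords:** Anytime-Valid Inference, Confidence Sequences, Linear Models, Minimax Lower Bounds, Heavy Tails, Leverage

## 1 Introduction

### 1.1 Monitoring a Regression Coefficient

When data arrive over time, analysts refit their regressions and inspect the coefficient of interest repeatedly. A confidence sequence makes this legitimate by covering the coefficient at all sample sizes at once. Lindon, Ham, Tingley and Bojinov (2023) extend the normal mixture construction of Robbins (1970) to the linear model and obtain two kinds of guarantee. The exact guarantee assumes Gaussian errors and allows any fixed design. The asymptotic guarantees allow errors of finite variance, but require a convergent normalized Gram matrix or a randomized experiment with i.i.d. covariates.

This leaves two questions. Can one drop Gaussianity and still allow every design? If so, can the logarithm in the width be reduced to an iterated logarithm, as it can for a mean?

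### 1.2 Relaxing Gaussianity

For a mean, a variance bound suffices for the iterated-logarithm rate (Wang and Ramdas, 2023), and recent constructions attain the sharp constant (Ramdas and Martinez-Taboada, 2026). In regression, Lindon (2026) extends both kinds of guarantee to clustered outcomes, with the exact one again requiring Gaussianity.

The closest result we know for unrestricted fixed designs is due to Lai, Robbins and Wei (1979). Under finite variance, they show that the least squares error is $o(I^{-1/2}(\log I)^{1/2+\epsilon})$ almost surely for every $\epsilon>0$. Laws of the iterated logarithm hold under further moment conditions when individual observations have sufficiently small weight (Lai and Wei, 1982). They can fail when the weights grow geometrically (Teicher, 1974). These results concern weighted sums, and so do not limit what a robust procedure could achieve.

Other lower bounds for sequential regression use designs that react to past outcomes (Khamaru et al., 2021; Hu and Simchi-Levi, 2026). All of our designs are deterministic.

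### 1.3 Contributions and Paper Outline

We work with i.i.d. centered errors and a known moment bound. Theorem 3.1 constructs, for every fixed design, a nonasymptotic confidence sequence that has the width displayed in the abstract once the information is large. Theorem 3.2 gives a design on which, for $\alpha\le1/10$, no procedure improves on this by more than a universal constant. To our knowledge, both bounds are new even without nuisance covariates. Theorem 3.3 treats widths that may not depend on $p$, and Proposition 3.4 shows what can happen to the Gaussian test itself.

Section 2 recalls the Gaussian procedure. Section 3 states the results, and Section 4 presents the lemmas behind them. Proofs are in the appendix.

## 2 The Gaussian Confidence Sequence - A Review

Consider

$$y_i=x_i'\beta+z_i\delta+\varepsilon_i,\qquad x_i\in\mathbb R^p,\quad z_i\in\mathbb R,$$

where the *design* $(x_i,z_i)_{i\ge1}$ is deterministic. Stack the first $n$ rows as $Y_n=X_n\beta+Z_n\delta+\varepsilon_{\le n}$. Let $\tilde Z_n$ be the residual from regressing $Z_n$ on $X_n$.

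The *information* $I_n=\|\tilde Z_n\|^2$ is nondecreasing in $n$. By the Gauss–Markov theorem, $1/I_n$ is the smallest variance of a linear unbiased estimator of $\delta$ under errors of unit variance. The least squares estimator satisfies $\hat\delta_n-\delta=S_n/I_n$, where $S_n=\tilde Z_n'\varepsilon_{\le n}$.

Let $Q_n$ be the residual sum of squares from regressing $\varepsilon_{\le n}$ on $X_n$. At the true $\delta$, the statistic of Lindon et al. (2023, Theorem 3.1) can be written as

$$B_n=\Big(1+\frac{I_n}{\phi}\Big)^{-1/2}\Big(1-\frac{S_n^2}{(\phi+I_n)Q_n}\Big)^{-(n-p)/2},\tag{1}$$

where $\phi>0$ is fixed. Under Gaussian errors, $B_n$ ever reaches $1/\alpha$ with probability at most $\alpha$. Their Corollary 3.5 approximates the resulting interval by

$$\hat\delta_n\pm\frac{s_n}{\sqrt{I_n}}\sqrt{\frac{\phi+I_n}{I_n}\log\frac{\phi+I_n}{\phi\alpha^2}},\tag{2}$$

where $s_n$ is the residual standard error.

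Two features of (2) matter here. First, it makes no allowance for $p$ beyond $I_n$ and $s_n$. Second, its logarithm is avoidable under Gaussian errors of known variance. In that case $S_n$ is a Brownian motion sampled at times proportional to $I_n$, so the boundaries of Howard et al. (2021) give width of order $\sqrt{\log\log I_n/I_n}$ on every design.

## 3 Anytime-Valid Theory Under Moment Conditions

### 3.1 Notation

Fix $r\ge2$ and $\sigma>0$. An error law is *admissible* if $\mathbb E\varepsilon=0$ and $\mathbb E|\varepsilon|^r\le\sigma^r$. Some restriction of this kind is needed for nonasymptotic inference (Bahadur and Savage, 1956).

Intervals $C_n=C_n(Y_n)$ form a *valid confidence sequence* for a design if

$$\mathbb P[\forall n:\delta\in C_n]\ge1-\alpha$$

for all $(\beta,\delta)$ and all i.i.d. admissible errors. The *width* $|C_n|$ is the supremum of the length of $C_n$ over $Y_n$. The empty interval has length zero. For large $I$, define

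$$L(I)=\frac{\sigma}{\sqrt I}\left(\frac{(p+1)^2}{\alpha}\,\frac{\log I}{\log\log I}\right)^{1/r}.$$

Write $q=p+1$ and $W_n=[X_n,Z_n]$. Let $P_n$ be the orthogonal projection onto the column space of $W_n$. Its diagonal entries $h_{n,i}$ are the *leverages*, and they sum to at most $q$.

For a vector $w$, let $w_{\le m}$ denote its first $m$ coordinates. Let $w^{-O}$ denote $w$ with the coordinates in $O$ set to zero. The $i$th coordinate vector is $\mathbf 1_i$.

### 3.2 A Fixed Number of Covariates

**Theorem 3.1.** *For each $p\ge0$, $r\ge2$ and $\alpha\in(0,1)$ there is a number $I_*$ with the following property. Every design with $p$ nuisance covariates has a valid confidence sequence such that*

$$|C_n|\le170\,L(I_n)\quad\text{whenever }I_n\ge I_*.$$

*The interval $C_n$ uses only the first $n$ rows of the design.*

For $r=2$, this width is of smaller order than $\sqrt{\log I_n/I_n}$, although coverage now holds for all errors of variance at most $\sigma^2$. The next theorem shows that the dependence on each of $I$, $p$ and $\alpha$ is correct.

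**Theorem 3.2.** *Let $p\ge0$, $r\ge2$ and $\alpha\le1/10$. There is a design with $p$ nuisance covariates and $I_n\to\infty$ on which every valid confidence sequence satisfies*

$$\limsup_{n\to\infty}\frac{|C_n|}{L(I_n)}\ge\frac1{21}.$$

*If $p\ge1$, the design may be chosen with $z_i\in\{0,1\}$, provided $21$ is replaced by $42$.*

Under a variance bound, the optimal width thus grows linearly in $p+1$. At a single sample size, by contrast, Chebyshev's inequality gives width $2\sigma/\sqrt{\alpha I_n}$ for every $p$.

The lower bound also applies to lengths that are controlled only with high probability. Suppose a sequence of level $\alpha/2$ obeys a length bound from a fixed time onward, with probability at least $1-\alpha/2$ under every parameter and admissible law. Replacing its overlong intervals by the empty set gives a sequence of level $\alpha$ that obeys the bound surely.

### 3.3 Widths That Do Not Depend on the Number of Covariates

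One might accept a larger width in exchange for a formula that, like (2), ignores $p$. For a nonincreasing function $\ell:[1,\infty)\to(0,\infty)$, put

$$\Sigma(\ell)=\sum_{k\ge0}\frac{\sigma^2}{2^k\,\ell(2^k)^2}.$$

Call $\ell$ *attainable* if every design, with any number of covariates, has a valid confidence sequence with $|C_n|\le\ell(I_n)$ whenever $I_n\ge1$.

**Theorem 3.3.** *Let $r=2$ and $\alpha\le1/10$. If $\Sigma(\ell)\le\alpha/8$, then $\ell$ is attainable. If $\ell$ is attainable, even just for designs with $z_i\in\{0,1\}$, then $\Sigma(\ell)\le3\alpha$.*

Sufficiency uses only Chebyshev's inequality and a union bound, so that method is optimal here up to constants. If $s_n$ in (2) is replaced by any multiple of $\sigma$, the series diverges harmonically. Hence no procedure, wherever it is centered, attains that width for all $p$.

### 3.4 Example: A Foregone Conclusion

The Gaussian procedure can fail even on a design where the classical $t$-test is asymptotically correct.

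**Proposition 3.4.** *There are a design with $p=0$ and a symmetric error law of finite variance for which the classical $t$-statistic converges in distribution to $N(0,1)$, and yet, for every $\phi$ and $\alpha$, almost surely $\limsup_n B_n=\infty$ and the interval (2) misses $\delta$ infinitely often.*

This is consistent with Lindon et al. (2023), whose results assume Gaussian errors or a regular design.

## 4 Outlier and Leverage Results

We first explain the rate informally, taking $\sigma=1$. Divide time into stages, during each of which the information grows by a small power of $\log I$. About $\log I/\log\log I$ stages precede information level $I$.

Most observations can be checked against others, so an outlier among them does little damage. It turns out that only $O(q^2)$ observations per stage must be taken on trust, and that this many can be necessary. With probability $1-\alpha$, the largest of $N$ trusted errors is at most $(N/\alpha)^{1/r}$. Multiplying by the standard error $I^{-1/2}$ gives $L(I)$.

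### 4.1 Which Observations Must Be Trusted

We keep every parameter value whose implied errors look plausible, and then bound the distance between two such values. This follows the minimum distance approach to robustness (Donoho and Liu, 1988). Two explanations with one outlier each differ essentially in two coordinates, a principle familiar from error correction (Candès and Tao, 2005).

Call $e\in\mathbb R^n$ *$(\lambda,\mu)$-tame* if $\|P_ne\|\le\mu$ and there is an index $i$ such that

$$\|P_ne^{-\{i,j\}}\|\le4\lambda\quad\text{for all }j\le n.$$

**Lemma 4.1.** *Let $\sigma=1$.*

*(a) There is $M=M(p,r)$ such that $\varepsilon_{\le n}$ fails to be $(\lambda,\mu)$-tame with probability at most $M\mu^{-r}+M^2\lambda^{-2r}$.*

*(b) If $e$ and $e'$ are $(\lambda,\mu)$-tame and $w=e-e'$ lies in the column space of $W_n$, then $\|w^{-O}\|\le4\sqrt{\lambda\mu}$ for some $O$ with $|O|\le2$.*

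Part (a) uses the stopping argument of Hoffmann-Jørgensen (1974). The main new step in the upper bound is deterministic.

**Lemma 4.2.** *Let $g,\tau>0$ and $R\ge1$ satisfy $\tau R\le g$. Consider finitely many times $n$, the first being $n_0$, with $0<I_{n_0}\le I_n\le R^2I_{n_0}$. There are increasing sets $H_n\subset\{1,\dots,n\}$, determined by the first $n$ rows of the design and of size at most $10q^2$, with the following property at each of these times. If $w=X_nb+Z_nD$ satisfies*

*(i) $\|w^{-O}\|\le\tau$ for some $O$ with $|O|\le2$, and*

*(ii) $|w_i|\le2g$ for all $i\in H_n$,*

*then $|D|\sqrt{I_n}\le6g$.*

The size bound does not depend on the number of times or on $R$. It holds even when every arriving observation has leverage close to one.

### 4.2 Outliers That Cannot Be Told Apart

Rare atoms are a standard source of lower bounds under moment conditions (Devroye et al., 2016). Here we need many two-point arguments whose error probabilities add.

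Let $\varepsilon_i=\gamma G_i+\zeta_i$, where $\gamma>0$, the $G_i$ are standard normal, and all variables are independent. Each $\zeta_i$ takes every value in a finite symmetric set $A\subset\mathbb R\setminus\{0\}$ with probability $\pi$, and is zero otherwise. A *spike* is a vector $v\mathbf 1_i$ with $v\in A$.

A *confusion with tolerance $\eta$* consists of a time $n$, a parameter shift $\Delta=(b,D)$, and two spikes $u^+,u^-\in\mathbb R^n$ such that

$$\|W_n\Delta-(u^+-u^-)\|\le\eta\gamma.$$

**Lemma 4.3.** *Suppose this error law is admissible. Suppose also that there are $J$ confusions with tolerance $\eta\le1$, whose $2J$ spikes are all distinct, and that $2J\pi\le1$. If a valid confidence sequence has $|C_n|<|D|$ for each of these confusions, then*

$$\alpha\ge J\pi\,(1-2J\pi)(1-|A|\pi)(1-\eta).$$

Both lower bounds take $J\pi=3\alpha/2$ and let $|A|\pi$ and $\eta$ tend to zero. The lemma then gives

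$$\alpha\ge\tfrac32\alpha(1-3\alpha),\tag{3}$$

which is false for $\alpha\le1/10$.

## 5 Discussion

Under Gaussian errors, the logarithm in (2) comes from the choice of mixture. Under a variance bound and an unrestricted design, all but a factor $\log\log I$ of it is unavoidable. Nuisance covariates also acquire a cost that is absent at any single sample size.

These are worst-case statements. The designs in the lower bounds contain observations of extreme leverage, and we make no such claim for randomized experiments with well-behaved covariates. Our procedure needs a known moment bound, has no closed form, and has large constants and a large threshold $I_*$. We have not determined the best constant between $1/21$ and $170$, or the corresponding rate for several coefficients at once.

## References

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist. 27*, 1115–1122.

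Candès, E. J. and T. Tao (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory 51*, 4203–4215.

Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016). Sub-Gaussian mean estimators. *Ann. Statist. 44*, 2695–2725.

Donoho, D. L. and R. C. Liu (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist. 16*, 552–586.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math. 52*, 159–186.

Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist. 49*, 1055–1080.

Hu, H. and D. Simchi-Levi (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

Jamison, B., S. Orey, and W. Pruitt (1965). Convergence of weighted averages of independent random variables. *Z. Wahrsch. Verw. Gebiete 4*, 40–44.

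Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T. L., H. Robbins, and C. Z. Wei (1979). Strong consistency of least squares estimates in multiple regression II. *J. Multivariate Anal. 9*, 343–361.

Lai, T. L. and C. Z. Wei (1982). A law of the iterated logarithm for double arrays of independent random variables with applications to regression and time series models. *Ann. Probab. 10*, 320–335.

Lindon, M. (2026). Anytime-valid inference in linear models with clustered outcomes: Exact multivariate tests and cluster-robust confidence sequences. arXiv:2610.25613.

Lindon, M., D. W. Ham, M. Tingley, and I. Bojinov (2023). Anytime-valid linear models and regression adjusted causal inference in randomized experiments. arXiv:2210.08589, version dated July 3, 2023.

Ramdas, A. and D. Martinez-Taboada (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

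Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist. 41*, 1397–1409.

Teicher, H. (1974). On the law of the iterated logarithm. *Ann. Probab. 2*, 714–728.

Wang, H. and A. Ramdas (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl. 163*, 168–202.

## A Appendix

By rescaling, take $\sigma=1$. For $w=X_nb+Z_nD$ and $i\le m\le n$, we use the elementary facts

$$\tilde Z_m'w_{\le m}=DI_m,\qquad |D|\sqrt{I_m}\le\|w_{\le m}\|,\qquad w_i^2\le h_{m,i}\|w_{\le m}\|^2.\tag{4}$$

### A.1 Proof of Lemma 4.1 - At most one outlier

(a) Put $\xi_i=\varepsilon_iP_n\mathbf 1_i$ and $U_m=\sum_{i\le m}\xi_i$. The Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum c_i\varepsilon_i\|_{L^r}\le C_r\|c\|$ for deterministic $c$. Apply this to the at most $q$ coordinates in an orthonormal basis of the range of $P_n$. It follows that every subsum of the $\xi_i$ has norm with $r$th moment at most $M=(C_r\sqrt q)^r$. In particular, $\mathbb P[\|U_n\|>\mu]\le M\mu^{-r}$.

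Let $i$ be the first $m$ with $\|U_m\|>\lambda$, and let $i=n$ if there is none. By Doob's inequality, such an $m$ exists with probability at most $M\lambda^{-r}$. By independence, the conditional probability that $\|U_m-U_i\|>\lambda$ for some later $m$ is also at most $M\lambda^{-r}$.

Hence, outside an event of probability $M^2\lambda^{-2r}$, we have $\|U_m\|\le\lambda$ for $m<i$ and $\|U_m-U_i\|\le\lambda$ for $m>i$. These imply $\|U_n-\xi_i\|\le2\lambda$ and $\|\xi_j\|\le2\lambda$ for every $j\ne i$, which gives the second condition of tameness.

(b) Let $O$ consist of the distinguished indices of $e$ and $e'$. Then $\|P_nw^{-O}\|\le8\lambda$ and $\|w\|=\|P_nw\|\le2\mu$. Therefore

$$\|w^{-O}\|^2=\langle w,w^{-O}\rangle=\langle w,P_nw^{-O}\rangle\le16\lambda\mu.\qquad\square$$

### A.2 Proof of Lemma 4.2 - A short list of trusted observations

Start with an empty list. To *refresh* at time $m$ is to add all $i\le m$ with $h_{m,i}\ge1/4$. This adds at most $4q$ indices.

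Refresh at $n_0$, and at each later time at which the conclusion fails for the current list. Call a vector that causes such a failure a *witness*. Let $H_n$ be the list after this step at time $n$.

**Step 1: a refresh restores the conclusion.** Suppose the list was refreshed at $m\le n$, and that $w$ satisfies (i) and (ii). We claim that

$$\|w_{\le m}\|\le4g.\tag{5}$$

Otherwise every $i\le m$ has $w_i^2\le\|w_{\le m}\|^2/4$. This follows from (ii) if $i$ is listed, and from (4) if it is not. Condition (i) then gives $\|w_{\le m}\|^2\le\frac12\|w_{\le m}\|^2+\tau^2$. Thus $\|w_{\le m}\|\le\sqrt2\,g$, a contradiction.

Taking $m=n$ in (5) and using (4) shows that the conclusion holds after a refresh. It remains to count the refreshes.

**Step 2: each witness has an anchor.** Let $w$ be a witness at time $n$, with coefficient $D$ and set $O$. Let $m$ be the preceding refresh time. By (4), $\|w\|>6g$. If $O$ were contained in $\{1,\dots,m\}$, then (5) would give $\|w\|\le4g+\tau\le5g$. So $O$ contains an index greater than $m$.

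On the other hand,

$$\|w_{\le n_0}\|\ge|D|\sqrt{I_{n_0}}>6g/R\ge6\tau.\tag{6}$$

So $O$ also contains exactly one index $i\le n_0$, which we call the *anchor*. By (i) and (6), $w_i^2\ge\frac{35}{36}\|w_{\le n_0}\|^2$. Hence $h_{n_0,i}\ge35/36$. There are therefore at most $36q/35$ possible anchors, and all were listed at time $n_0$.

**Step 3: no anchor is used twice.** Suppose that witnesses $w$ at time $n$ and $\bar w$ at a later time share the anchor $i$. Let $D$ and $\bar D$ be their coefficients, and let $c$ be the $i$th coordinate of the unit vector $\tilde Z_{n_0}/\sqrt{I_{n_0}}$. By (4), (i) and (6),

$$\big|cw_i/D-\sqrt{I_{n_0}}\big|\le\tau/|D|\le\tfrac16\sqrt{I_{n_0}}.$$

The same holds for $\bar w$ and $\bar D$. Since $|w_i|\le2g$ and $|D|>6g/\sqrt{I_n}$, it follows that

$$|\bar w_i/\bar D|\le\tfrac75|w_i/D|\le\tfrac7{15}\sqrt{I_n}.$$

The list was refreshed at time $n$, so by Step 2 the other exceptional index of $\bar w$ exceeds $n$. Consequently

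$$\sqrt{I_n}\le\frac{\|\bar w_{\le n}\|}{|\bar D|}\le\frac{|\bar w_i|+\tau}{|\bar D|}\le\Big(\frac7{15}+\frac16\Big)\sqrt{I_n},$$

which is impossible.

There are thus at most $1+36q/35\le2.5q$ refreshes, and $|H_n|\le10q^2$. $\square$

### A.3 Proof of Theorem 3.1 - The confidence sequence

**Schedule.** For $k\ge1$, let $n_k$ be the first $n$ with $I_n\in[2^k,2^{k+1})$, if there is one. Call these times *looks*.

Partition the positive integers $k$ into consecutive stages, with stage $s$ containing $\lceil\log_2(s+1)/(10r)\rceil$ of them. For $k$ in stage $s$, as $s\to\infty$,

$$k\sim\frac{s\log_2s}{10r},\qquad s\sim\frac{10r\,k}{\log_2k}.\tag{7}$$

The information at two looks in stage $s$ differs by a factor of at most $R_s^2=2(s+1)^{1/(10r)}$. Set

$$\lambda_k=\kappa k^{0.6/r},\qquad\mu_k=\kappa k^{1.2/r},\qquad g_s=(20q^2s/\alpha)^{1/r},$$

where $\kappa$ is large enough that $(M\kappa^{-r}+M^2\kappa^{-2r})\sum_kk^{-1.2}\le\alpha/2$.

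Let $\tau_s$ be the maximum of $4\sqrt{\lambda_k\mu_k}$ over stage $s$. By (7), $\tau_sR_s=O(s^{0.95/r}(\log s)^{0.9/r})$. Hence $\tau_sR_s\le g_s$ for all $s\ge s_0(p,r,\alpha)$. For each such stage, apply Lemma 4.2 to its looks, with parameters $g_s,\tau_s,R_s$.

**Intervals.** Consider a look $n=n_k$ in a stage $s\ge s_0$. Retain a value $d$ if, for some $b$, the vector $e=Y_n-X_nb-Z_nd$ is $(\lambda_k,\mu_k)$-tame and has $|e_i|\le g_s$ for all $i\in H_n$.

Let $C_n$ be the closed convex hull of the retained values. The conditions are semialgebraic, so its endpoints are measurable. Keep the interval unchanged until the next look, and report $\mathbb R$ before the first look in a stage $s\ge s_0$.

**Coverage.** By Lemma 4.1(a), the true errors are tame at every look with probability at least $1-\alpha/2$. The lists are deterministic and the errors have a common law. So the probability that some listed error exceeds its bound is at most

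$$\sum_{s\ge1}10q^2\,\mathbb P\big[|\varepsilon|^r>20q^2s/\alpha\big]\le10q^2\cdot\frac{\alpha\,\mathbb E|\varepsilon|^r}{20q^2}\le\frac\alpha2.$$

Outside these two events, $\delta$ is always retained. This way of counting exceedances goes back to strong laws for weighted averages (Jamison et al., 1965).

**Width.** Take two retained values at the look $n_k$. The difference of their error vectors satisfies (i) by Lemma 4.1(b), and (ii) by construction. By Lemma 4.2, the values differ by at most $6g_s/\sqrt{I_{n_k}}$.

For $I_n\in[2^k,2^{k+1})$, equation (7) now gives

$$|C_n|\le\frac{6\sqrt2\,g_s}{\sqrt{I_n}}=\big(6\sqrt2\,(200r)^{1/r}+o(1)\big)L(I_n),$$

where the $o(1)$ is uniform over designs. Finally, $(200r)^{1/r}\le20$ for $r\ge2$, and $120\sqrt2<170$. $\square$

### A.4 Proof of Lemma 4.3 - Adding two-point bounds

Draw $\vartheta=(\beta,\delta)$ independently of the errors, with independent $N(0,\Lambda^2)$ coordinates. Say that a spike $v\mathbf 1_i$ *occurs* if $\zeta_i=v$.

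For confusion $j$, let $O_j$ be the union of the supports of its two spikes. Let $E_j^\pm$ be the event that $\zeta$ agrees with $u_j^\pm$ on $O_j$, and that none of the $2J$ spikes occurs outside $O_j$.

On $E_j^\pm$, the spike $u_j^\pm$ is the only one of the $2J$ that occurs. These $2J$ events are therefore disjoint. Moreover,

$$\mathbb P[E_j^+]=\mathbb P[E_j^-]\ge\pi(1-|A|\pi)(1-2J\pi).$$

Fix $j$, drop it from the notation, and restrict all vectors to the first $n$ coordinates. Write

$$Y_n=W_n(\vartheta+\Delta)+\gamma\bar G+\bar\zeta,$$

where

$$\bar\zeta=\zeta-u^++u^-,\qquad\bar G=G-(W_n\Delta-u^++u^-)/\gamma.$$

The law of $\bar\zeta$ given $E^+$ equals the law of $\zeta$ given $E^-$. Shifting a standard Gaussian vector changes its law, in total variation, by at most the length of the shift. So $(\vartheta+\Delta,\bar G)$ is within $\eta+\|\Delta\|/\Lambda$ of $(\vartheta,G)$ in total variation.

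The interval $C_n$ cannot contain both $\delta$ and $\delta+D$. Thus

$$\mathbb P[\delta\notin C_n\mid E^+]\ge\mathbb P[\delta+D\in C_n\mid E^+]\ge\mathbb P[\delta\in C_n\mid E^-]-\eta-\|\Delta\|/\Lambda.$$

The two conditional miscoverage probabilities therefore sum to at least $1-\eta-\|\Delta\|/\Lambda$. Sum over the disjoint events and let $\Lambda\to\infty$. $\square$

### A.5 Proof of Theorem 3.2 - A hardest design

**The design.** Let $m=\lfloor p/2\rfloor+1$, so that $2m-1\le q\le2m$. Use parameters $\theta_1,\dots,\theta_m$ and $\psi_1,\dots,\psi_{m-1}$, with

$$\delta=\theta_1+\dots+\theta_m.$$

The nuisance coefficients are $\theta_2,\dots,\theta_m$ and the $\psi_v$. To *measure* a linear function $f$ of the parameters *at scale* $c$ is to append a row with mean $f/c$. If $p$ is odd, measure the one spare nuisance coefficient at the start and never use it again.

Extend the indexing cyclically by $\theta_{t+m}=\theta_t$, and put

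$$c_t=\frac{2^{-mt}}{\lceil t/m\rceil!},\qquad d_t=\frac{2^{-mt}}{t!}.$$

Initially, measure $\theta_t$ at scale $c_t$ for $t\le m$, and measure each $\psi_v$ at scale $2^{-v}d_1$. Then, in round $t=1,2,\dots$:

1. Measure the *link* $\theta_t/c_t-\sum_v\psi_v/d_t$ at scale $2^{-m}$.
2. For $v=1,\dots,m-1$ in turn, measure $\psi_v$ at scale $2^{-v}d_{t+1}$.
3. Measure $\theta_t$ at scale $c_{t+m}$.

At the start of round $t$, the latest direct measurements of $\theta_t,\dots,\theta_{t+m-1}$ have scales $c_t,\dots,c_{t+m-1}$. That of $\psi_v$ has scale $2^{-v}d_t$. Let $i_t$ and $j_{t,v}$ be the rows of these measurements of $\theta_t$ and $\psi_v$.

Let $n(t,0)$ be the sample size just before the link of round $t$. For $v\ge1$, let $n(t,v)$ be the sample size just before $\psi_v$ is measured in that round.

**Information.** At time $n(t,0)$, the latest direct measurements give an unbiased estimator of $\delta$ with variance at most $\frac43c_t^2$ under unit error variance.

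At time $n(t,v)$ with $v\ge1$, estimate $\theta_t$ instead from the link and the latest measurements of the $\psi$'s. The variance of the resulting estimator of $\delta$ is at most

$$c_t^2\Big(4^{-m}+\tfrac13\,4^{-m}+\tfrac43\,4^{-v}+\tfrac43\,4^{-m}\Big)\le2\cdot4^{-v}c_t^2.$$

The four terms come from the link, the $\psi$'s already remeasured, the remaining $\psi$'s, and the other $\theta$'s. Hence, with a factor of two to spare,

$$I_{n(t,v)}\ge(2^{1-v}c_t)^{-2},\qquad0\le v<m.\tag{8}$$

In particular, $I_n\to\infty$.

**The assumed width.** Suppose a valid sequence has $|C_n|\le L(I_n)/21$ for all large $n$. Let $T$ be large and even, and set

$$a=\Big(\frac{mT}{12\alpha}\Big)^{1/r},\qquad\pi=\frac1{4a^r}=\frac{3\alpha}{mT}.$$

Since $\log(1/c_t)\sim(t/m)\log t$, the right side of (8) has $\log I/\log\log I\sim2t/m$. The function $L$ is eventually decreasing. So for $T/2<t\le T$ and large $T$,

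$$|C_{n(t,v)}|\le\frac{2+o(1)}{21}\,2^{-v}c_t\Big(\frac{8mT}\alpha\Big)^{1/r}\le\frac{2\sqrt{96}+o(1)}{21}\,2^{-v}c_ta<2^{-v}c_ta.\tag{9}$$

**The errors.** Take $A=\{\pm2^{-v}a:0\le v<m\}$. Then $\mathbb E|\zeta|^r\le\frac83\pi a^r=\frac23$. By Minkowski's inequality, the errors are admissible for a small $\gamma>0$ that depends only on $r$.

**The confusions.** For each $T/2<t\le T$ and $0\le v<m$, define a confusion at time $n(t,v)$.

- If $v=0$, increase $\theta_t$ by $2ac_t$. The mean of row $i_t$ increases by $2a$. Take $u^\pm=\pm a\mathbf 1_{i_t}$.
- If $v\ge1$, increase $\theta_t$ by $2^{-v}ac_t$ and $\psi_v$ by $2^{-v}ad_t$. The current link is unchanged, while the means of rows $j_{t,v}$ and $i_t$ increase by $a$ and $2^{-v}a$. Take $u^+=a\mathbf 1_{j_{t,v}}$ and $u^-=-2^{-v}a\mathbf 1_{i_t}$.

The only other affected rows are older direct measurements and older links. Their coefficients are $O(1/c_{t-lm})$ on $\theta_t$ and $O(1/d_{t-l})$ on $\psi_v$, for $l\ge1$, with at most two rows of each kind per $l$. These coefficients decrease at least geometrically in $l$. Therefore, with constants depending only on $m$, $r$ and $\alpha$,

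$$\|W_n\Delta-(u^+-u^-)\|=O\Big(a\,\frac{c_t}{c_{t-m}}+a\,\frac{d_t}{d_{t-1}}\Big)=O(T^{1/r-1})\to0.$$

We have constructed $J=mT/2$ confusions. Their spikes are distinct, because those placed in the same row have different values. Each has $|D|\ge2^{-v}ac_t$, which exceeds the width by (9). Also $J\pi=3\alpha/2$ and $|A|\pi\to0$. Lemma 4.3 gives the contradiction (3) as $T\to\infty$.

**Binary treatment.** For $p\ge1$, use the construction for $p-1$. Regard all its parameters as nuisance coefficients and all its rows as controls, with $z_i=0$. Introduce a separate parameter $\delta$, and before each round insert treated rows with $z_i=1$ and mean $\delta-\sum_u\theta_u$.

With enough treated rows, (8) still holds because of the spare factor of two. In each confusion, shift $\delta$ together with $\theta_t$, so that the treated rows are unaffected. The argument is otherwise unchanged. Replacing $p+1$ by $p$ reduces $L$ by a factor of at most two. $\square$

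### A.6 Proof of Theorem 3.3 - Widths valid for all $p$

Write $\ell_k=\ell(2^k)$.

**Sufficiency.** While $I_n\in[2^k,2^{k+1})$, report an interval of length $\ell_{k+1}$ centered at the first least squares estimate computed in that range. Report $\mathbb R$ while $I_n<1$. By Chebyshev's inequality, the total miscoverage probability is at most

$$\sum_{k\ge0}\frac4{2^k\ell_{k+1}^2}\le8\Sigma(\ell)\le\alpha.$$

**Necessity.** Suppose that $\Sigma_K=\sum_{k=0}^K(2^k\ell_k^2)^{-1}>3\alpha$ for some $K$. For large $a$, let $m_k$ be the largest integer strictly below $a^2/(2^k\ell_k^2)$. Introduce nuisance coefficients $\beta_{k,l}$ for $0\le k\le K$ and $1\le l\le m_k$.

The design begins with treated rows of mean $\delta-\sum_{k,l}\beta_{k,l}$. Control rows then measure each $\beta_{k,l}$ once, at scale $b_k=(2^{k+2}m_k)^{-1/2}$. Finally, the groups $k=0,1,\dots,K$ are remeasured in order, after which the design continues arbitrarily.

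Estimate $\delta$ by the treated mean plus the latest estimates of all the $\beta_{k,l}$. Use enough treated rows, and fine enough remeasurements, that together they contribute at most $2^{-K-1}$ to the variance. Just before group $k$ is remeasured, the variance is at most

$$2^{-K-1}+\sum_{k'\ge k}2^{-k'-2}\le2^{-k}.$$

At that time $I_n\ge2^k$, so attainability gives a valid sequence with $|C_n|\le\ell_k$.

At the same time, shift both $\delta$ and $\beta_{k,l}$ by $D=2ab_k>\ell_k$. Exactly one row $i$ changes, and its mean increases by $2a$. With $A=\{\pm a\}$ and $u^\pm=\pm a\mathbf 1_i$, this is a confusion with tolerance zero.

There are $J=\sum_km_k\sim a^2\Sigma_K$ such confusions, and their spikes are distinct. Take $\pi=3\alpha/(2J)$. Then $\mathbb E\zeta^2\to3\alpha/\Sigma_K<1$, so the errors are admissible for small $\gamma$ and large $a$. Lemma 4.3 gives the contradiction (3) as $a\to\infty$. $\square$

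### A.7 Proof of Proposition 3.4 - Failure of the Gaussian test

The construction is in the spirit of the counterexamples for weighted averages of Jamison et al. (1965). Let $K_j=2^{j^4}$ for $j\ge0$. Let $\varepsilon$ be symmetric, with

$$\mathbb P\big[\varepsilon^2=j^2K_j\big]=\frac1{j^4K_j},\qquad j\ge1,$$

and with the remaining mass at zero. Its variance is $\sum j^{-2}<\infty$.

The design consists of blocks $k=2,3,\dots$. If $K_{j-1}<k\le K_j$, block $k$ has $m_k=\lceil jK_j/k\rceil$ rows, each with $z_i=\sqrt{2^k/m_k}$. Throughout block $k\ge3$, and just before it, we have $2^{k-1}\le I_n\le2^{k+1}$.

Since $m_k\ge j$, we have $\max_{i\le n}z_i^2/I_n\to0$. Lindeberg's theorem and the law of large numbers show that the $t$-statistic is asymptotically standard normal.

Call a row in such a block *large* if $\varepsilon_i^2=j^2K_j$. For each $j$, the probabilities of these independent events sum to at least

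$$j^{-3}\sum_{K_{j-1}<k\le K_j}\frac1k\ge\frac12.$$

By the second Borel–Cantelli lemma, infinitely many rows are large almost surely. At a large row $n$,

$$(S_n-S_{n-1})^2=2^kj^2K_j/m_k\ge2^kjk/2.$$

So one of $S_{n-1}^2$ and $S_n^2$ is at least $2^kjk/8$. It follows that $\limsup_n S_n^2/(I_n\log I_n)=\infty$ almost surely.

Here $Q_n/n\to\mathbb E\varepsilon^2$ almost surely and $s_n^2\le Q_n/(n-1)$. Hence (2) misses $\delta$ infinitely often. Finally, (1) gives

$$\log B_n\ge\frac{nS_n^2}{2(\phi+I_n)Q_n}-\frac12\log\Big(1+\frac{I_n}\phi\Big),$$

and so $\limsup_n B_n=\infty$ almost surely. $\square$
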